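# Language Identification with Succinct Traces of Nondeterministic Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Computational traces circumvent Gold's negative results for language identification in the limit, and recent work shows that a trace needs only a few colors. In that work, each string has a single trace. We ask whether traces can remain succinct when they come from coloring the steps of a nondeterministic machine, and an adversary chooses which accepting run to show.

For worst-case machines, they cannot. We give every recursively enumerable language a nondeterministic Turing machine, over one fixed tape alphabet, with the following property: a collection of these languages is identifiable with some finite palette if and only if it is identifiable *without traces* by a learner that outputs a bounded list of guesses. The colorings may be arbitrary and may depend on the collection, and the learner may see the entire tape at every step. We prove the same characterization for regular languages, using linear-time pushdown automata whose stack alphabets grow with the language. In particular, no finite palette identifies the cofinite unary languages from these machines.

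In the other direction, two colors suffice if the machines are unambiguous or have uniformly bounded branching. Three colors suffice for every countable collection if the machines are nondeterministic automata whose entire state is colored.

## 1 Introduction

In *language identification in the limit* (Gold, 1967), an adversary picks a language $K$ from a known countable collection and lists its strings in any order. After each string the learner names a language, and it succeeds if it names $K$ at all but finitely many steps. Gold and Angluin (1980) showed that this is impossible even for very simple collections. Recent work, prompted by the value of worked solutions and chains of thought as training data, shows that the picture changes when each string comes with a trace of a computation that accepts it (Peng, Saberi and Velegkas, 2026).

**Succinct traces.** A full trace names the states of a machine, so its vocabulary grows with the machine. Charikar, Kleinberg and Pabbaraju (2026a) showed that this growth can be avoided. Over an alphabet of size $k$, they color each prefix of each string with one of $k+1$ colors, and this makes every countable collection identifiable. For a regular language, their colors can be attached to the states of *any* deterministic automaton that accepts it. An annotator can therefore take the automaton as given, color it once, and report the colors along each run.

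It is natural to hope that this is a general principle: whatever the machines are, a bounded number of bits per step should be enough.

**Strings with many computations.** A theorem has many proofs, and a problem has many worked solutions. The corresponding machine is nondeterministic, and a training corpus may contain only one of its accepting runs on a given string. The annotator decides how each step is described, but does not decide which run appears. In keeping with Gold's model, we leave that choice to the adversary.

**The present work: Where succinctness ends.** We show that the principle fails for nondeterministic Turing machines and pushdown automata. There is one trivial way to use $p$ colors: split the collection into $p$ parts, and announce which part contains the target. We construct machines on which finite palettes identify only the collections that this trivial method already identifies, with some finite number of parts. We then show that the principle survives if we remove ambiguity, bound the branching, or let the annotator see the entire state of a one-way machine.

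### 1.1 Main Results

Fix a finite nonempty alphabet $\Sigma$ of size $k$. A *collection* $\mathcal C$ is a countable set of distinct nonempty languages over $\Sigma$. Our results are information-theoretic, so a learner is an arbitrary function of the data seen so far.

Suppose that each $L\in\mathcal C$ is accepted by a given machine $M_L$. A *coloring* of $M_L$ maps its transitions to a palette $[p]=\{1,\dots,p\}$. The *trace* of a run is the sequence of colors of its transitions. The adversary enumerates $K$, and accompanies each string with the trace of some accepting run of $M_K$ on it.

We say that $\mathcal C$ is *identifiable from $\{M_L\}$ with $p$ colors* if some colorings and some learner succeed against every such adversary. Both may depend on the whole collection and on all the machines. A transition can record the colors of its two endpoint states, so our lower bounds also apply to colorings of states.

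A collection is *$r$-list identifiable* if a learner that sees no traces can output $r$ guesses per step, with $K$ among them at all but finitely many steps. It is *list identifiable* if this holds for some finite $r$. An $r$-list identifiable collection is identifiable from any machines with $r$ colors (see Section 2). Our main result gives machines for which a converse holds.

**Theorem 1 (Finite Palettes Reduce to Lists: Turing Machines).** *There is a tape alphabet $\Gamma$, and for every recursively enumerable $L\subseteq\Sigma^*$ a one-tape nondeterministic Turing machine $M_L$ over $\Gamma$ accepting $L$, such that the following holds. A collection of recursively enumerable languages is identifiable from $\{M_L\}$ with finitely many colors if and only if it is list identifiable. This remains true if the learner also sees the tape contents and the head position at every step.*

In the last setting, the only information that is compressed is the name of the control state. The same collapse occurs for much weaker machines, if their stack alphabets may grow.

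**Theorem 2 (Finite Palettes Reduce to Lists: Pushdown Automata).** *Every regular $L\subseteq\Sigma^*$ is accepted by a nondeterministic pushdown automaton $M_L$, with a stack alphabet depending on $L$ and with accepting runs of length $2|x|+4$ on input $x$, such that the following holds. A collection of regular languages is identifiable from $\{M_L\}$ with finitely many colors if and only if it is list identifiable. More precisely, if $p$ colors suffice, then so does a list of size $p^{4k+6}+p-1$.*

Charikar et al. (2026a) separate colors from lists using the cofinite languages, which are identifiable with two colors but not with any list. That separation disappears here.

**Corollary 3 (No Finite Palette).** *The cofinite subsets of $\Sigma^*$ are not identifiable with any finite palette from the machines of Theorem 1, or from those of Theorem 2. This holds even when $k=1$.*

The corollary is sharp in the palette size. If the machine for the $i$th language may use $f(i)$ colors, where $f(i)\to\infty$ however slowly, then coloring all its transitions $f(i)$ leaves finitely many candidates.

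Our machines are ambiguous, and there is no uniform bound on the number of transitions leaving a state. Both features are necessary.

**Proposition 4 (Two Colors under Limited Nondeterminism).** *Let the machines $M_L$ be finite automata, pushdown automata, or one-tape Turing machines, each with one start state. Two colors suffice for identification if either*

1. *every machine has at most one accepting run on each string, or*
2. *for some $D$, every state of every machine has at most $D$ outgoing transitions.*

The proof is in Appendix A.

Our machines also have storage that a single transition does not see. This too is necessary, at least for machines that read their input once. Consider a nondeterministic automaton, with finitely or infinitely many states, and let $L(q)$ be the set of strings accepted from state $q$. As in Charikar et al. (2026a), we color states, so a run on $x$ has a trace of length $|x|+1$. Given two *test strings* $v$ and $v'$, set

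$$
c(q)=\begin{cases}
\text{red} & \text{if } v'\in L(q),\\
\text{green} & \text{if } v\in L(q)\text{ and } v'\notin L(q),\\
\text{white} & \text{otherwise.}
\end{cases}\tag{1}
$$

**Theorem 5 (Three Colors for Nondeterministic Automata).** *Let $\mathcal C$ be any collection. Each $L\in\mathcal C$ other than $\Sigma^*$ can be given two test strings so that the following holds. Color automata for $L$ by (1), and color automata for $\Sigma^*$ white. Then a single learner identifies every $K\in\mathcal C$, for every nondeterministic automaton accepting $K$ and every choice of accepting runs.*

The palette is independent of $k$, and the learner need not know the automata. The theorem applies to a pushdown automaton if we regard its whole configuration after each input letter as its state. So three colors suffice for an annotator that sees the whole stack, while no finite number suffices for one that sees only the current transition.

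### 1.2 Related Work

Papazov and Flammarion (2025) study learning in the limit from observations of a computation. Peng et al. (2026) identify finite automata, deterministic pushdown automata and Turing machines from full traces, and also study corrupted traces. The vocabulary of their traces grows with the machine.

The closest work is Charikar et al. (2026a), which introduced colorings of prefixes and of states. Besides the $k+1$ bound, it shows that two colors suffice for infinite regular languages, after enlarging their automata. Its lower bounds concern a sufficient condition for identification, the distinguishable coloring condition. It asks for lower bounds on identification itself.

Two later papers reduce the palette for collections of infinite languages. Charikar, Kleinberg and Pabbaraju (2026b) use one bit per string. They also show, through the Galvin–Prikry theorem, that no collection-independent Borel rule giving each string one of finitely many colors can succeed. Mehrotra, Saberi, Velegkas and Yi (2026) give a collection-independent two-coloring of prefixes. They prove lower bounds for stronger criteria that limit the number of examples.

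Thus, when each string has one freely chosen annotation, a constant palette is already known to suffice. Our lower bounds keep Gold's criterion and allow noncomputable, collection-dependent colorings. The obstruction comes from attaching colors to the steps of a given machine whose run the adversary selects. We know of no earlier palette lower bound of this kind.

Our proofs borrow several ideas.

- The automata in Section 3 are related to the shift graphs of Erdős and Hajnal (1968). Their states resemble the rankings used to complement Büchi automata (Kupferman and Vardi, 2001).
- Using Ramsey's theorem to make a local rule depend only on order is standard in distributed computing (Naor and Stockmeyer, 1995).
- Splitting a secret so that no single step sees it, as in Section 4, is the theme of leakage-resilient computation (Ishai, Sahai and Wagner, 2003).
- Test suffixes are familiar from Angluin (1987).
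- Proposition 4 reduces to learning with a bound on program size (Jain and Sharma, 1993).

## 2 Background and Motivating Examples

We first check that the known coloring does not survive nondeterminism.

**Example 6 (The $(k+1)$-Coloring Can Be Silenced).** Charikar et al. (2026a) color a live state $q$ by $\mathbb 1[\varepsilon\in L(q)]$ plus the number of letters that begin a string of $L(q)$. Take $\Sigma=\{0\}$, with $L_n=\{0^j:j\le n\}$ and $L_\infty=0^*$.

Accept $L_n$ by a path $q_n\to\dots\to q_0$ in which all states are initial and only $q_0$ accepts. Accept $L_\infty$ by two initial states $q$ and $q_0$, with transitions $q\to q$ and $q\to q_0$, where again only $q_0$ accepts. Every state receives color 1. The traces carry no information, and the collection is not identifiable without them (Gold, 1967).

Theorem 5 repairs this example by changing the coloring. To prove a lower bound, we must instead silence every coloring. We will use four known results.

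- **Tell-tales** (Angluin, 1980). If $\mathcal C$ is identifiable without traces, then each $L\in\mathcal C$ has a finite subset $T_L$ such that no $L'\in\mathcal C$ satisfies $T_L\subseteq L'\subsetneq L$.
- **Stratification** (Charikar, Pabbaraju and Tewari, 2025, Theorem 2). A collection is $r$-list identifiable if and only if it is a union of $r$ collections that are each identifiable without traces.
- **Ramsey's theorem** (Ramsey, 1930). For all $m,C,R$ there is an $N$ such that every $C$-coloring of the $m$-subsets of $[N]$ is constant on the $m$-subsets of some $R$-element set.
- **The Hales–Jewett theorem** (Hales and Jewett, 1963). For every finite set $A$ and every $C$ there is an $N$ such that every $C$-coloring of $A^N$ has a monochromatic *line*. A line is specified by a nonempty $I\subseteq[N]$ and letters $a_j$ for $j\notin I$. It consists of the $|A|$ words that are constant on $I$ and equal $a_j$ at each $j\notin I$.

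Stratification gives the easy direction of Theorems 1 and 2, by an observation of Charikar et al. (2026a). Color every transition of $M_L$ with the number of a part containing $L$, and run the learner for the part that is announced. (While all traces seen are empty, guess $\{\varepsilon\}$. We assume throughout that a run on a nonempty input takes at least one step.)

For the hard direction, we will show that the adversary can confine itself to finitely many ways of annotating strings.

**Lemma 7 (Few Annotations Give a List).** *Suppose that a learner identifies $\mathcal C$ from annotated strings. Suppose also that there are functions $\tau_1,\dots,\tau_r$ on $\Sigma^*$ with the following property: for each $L\in\mathcal C$ there is an $i$ such that, when the target is $L$, the adversary may annotate every $x\in L$ by $\tau_i(x)$. Then $\mathcal C$ is $r$-list identifiable.*

*Proof.* Run $r$ copies of the learner. On receiving $x$, give $(x,\tau_i(x))$ to the $i$th copy, and output the $r$ guesses. Some copy receives a legal annotated enumeration of the target, so its guesses are eventually correct. ∎

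The following example is due to Charikar et al. (2025). With Theorems 1 and 2, it proves Corollary 3.

**Example 8 (Cofinite Languages Are Not List Identifiable).** Suppose that the cofinite languages are partitioned into $r$ identifiable parts, and give each language a tell-tale for its own part. Let $K_0=\Sigma^*$. Obtain $K_{j+1}$ from $K_j$ by deleting one string outside $T_{K_0}\cup\dots\cup T_{K_j}$. Two of $K_0,\dots,K_r$, say $K_i$ and $K_j$ with $i<j$, lie in the same part. Then $T_{K_i}\subseteq K_j\subsetneq K_i$, a contradiction.

## 3 The Lower Bound for Turing Machines

In this section we prove Theorem 1. Each machine has two phases. The first is the same for all languages, and writes a sequence of numbered blocks on the tape. The second is a finite automaton that checks that certain blocks are absent. Only this choice of forbidden blocks depends on the language.

The obvious way to recognize a block is to count its letters, but an annotator could then color the counter and reveal what it counts to. We instead make each block extremely repetitive. This leaves room for an automaton in which all transitions on a given letter have the same order type, so that Ramsey's theorem applies.

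### 3.1 Checking for One Block

We work over the letters $\vdash,a,b,d,\dashv$. For $y\ge1$, let $\ell_y=8^y$. The integers $N_1,N_2,\dots$ are chosen below. Define the *block*

$$B_y=\big(a\,(bd)^{\ell_y}\big)^{N_y+1}.$$

For a finite set $S=\{y_1<\dots<y_m\}$, let

$$\omega(S)={\vdash}\,B_{y_1}\cdots B_{y_m}\,{\dashv}.$$

We define a nondeterministic automaton $A_y$, writing $\ell=\ell_y$. It has an initial state *begin*, an accepting state *end*, and a state for each increasing tuple $\kappa=(\kappa_0<\dots<\kappa_{2\ell})$ of elements of $[N_y]$. Its transitions are as follows.

| Letter | Transition | Condition |
|---|---|---|
| $\vdash$ | $\mathit{begin}\to\kappa$ | none |
| $a$ | $\kappa\to\lambda$ | $\kappa_{2\ell}<\lambda_0$ |
| $b$ | $\kappa\to\lambda$ | $\lambda_0<\kappa_0<\lambda_1<\kappa_1<\dots<\lambda_{2\ell}<\kappa_{2\ell}$ |
| $d$ | $\kappa\to\lambda$ | $\kappa_0<\lambda_0<\kappa_1<\lambda_1<\dots<\kappa_{2\ell}<\lambda_{2\ell}$ |
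| $\dashv$ | $\kappa\to\mathit{end}$ | none |

For $H\subseteq[N_y]$, let $A_y[H]$ be the subautomaton on *begin*, *end*, and the tuples with all entries in $H$.

We choose $N_y$ recursively. Suppose that $N_z$ is fixed for all $z<y$, and let $t_z$ be the number of transitions of $A_z$. Set

$$
J_y=\sum_{z<y}(N_z+1),\qquad R_y=(J_y+2)(6\ell_y+1)+1,\qquad C_y=y^{\,t_1\cdots t_{y-1}}.
$$

For each letter, the transitions on that letter correspond bijectively to the subsets of $[N_y]$ of one fixed size, by taking the set of entries involved. The size is $2\ell+1$ for the end markers and $4\ell+2$ for $a,b,d$. Five applications of Ramsey's theorem therefore show that all large $N_y$ have the following property.

> $(\star)$ For every coloring of the transitions of $A_y$ with $C_y$ colors, there is an $H\subseteq[N_y]$ of size $R_y$ such that the color of a transition of $A_y[H]$ depends only on its letter.

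Let $N_y$ be the least integer satisfying $(\star)$. It is computable from $y$ by exhaustive search.

**Lemma 9 (Block Lemma).** *Let $S$ be a finite set of positive integers.*

1. *If $y\in S$, then $A_y$ rejects $\omega(S)$.*
2. *If $y\notin S$, then $A_y[H]$ accepts $\omega(S)$ for every $H\subseteq[N_y]$ of size $R_y$.*

*Proof.* **Part 1.** Every transition $\kappa\to\lambda$ on $b$ or $d$ satisfies $\lambda_{i+1}>\kappa_i$ for $0\le i<2\ell$. So a path from $\kappa$ that reads $(bd)^\ell$ ends at a tuple whose last entry exceeds $\kappa_0$. If it then reads $a$, it reaches a tuple whose first entry exceeds $\kappa_0$.

Consider the states immediately after the $N_y+1$ occurrences of $a$ in $B_y$. Their first entries would be strictly increasing elements of $[N_y]$, which is impossible.

**Part 2.** Write $H=\{h_1<h_2<\cdots\}$, and let

$$\langle s\rangle=(h_s,h_{s+3},h_{s+6},\dots,h_{s+6\ell}).$$

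Whenever the indices are in range, $A_y[H]$ has the transitions

$$
\langle s\rangle\xrightarrow{a}\langle s+6\ell+1\rangle,\qquad
\langle s\rangle\xrightarrow{b}\langle s-1\rangle,\qquad
\langle s\rangle\xrightarrow{b}\langle s-2\rangle,\qquad
\langle s\rangle\xrightarrow{d}\langle s+1\rangle.
$$

Thus, on reading $bd$, a run can either keep $s$ unchanged or lower it by one.

On $\vdash$, move to $\langle2\rangle$. The blocks $B_z$ with $z<y$ come first. In these blocks, let every $bd$ keep $s$ unchanged. They contain at most $J_y$ occurrences of $a$, so they end at an index $s_0$ with $2\le s_0\le 2+J_y(6\ell+1)$.

Each remaining block has $z>y$. Each $a$ in it is followed by $\ell_z\ge8\ell\ge6\ell+1$ copies of $bd$. Use the first $6\ell+1$ copies to return to $s_0$, and let the rest keep $s$ unchanged. Finally, on $\dashv$, move to *end*.

Throughout this run, $1\le s\le 2+(J_y+1)(6\ell+1)$. Hence $s+6\ell\le R_y$, and all indices are in range. ∎

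### 3.2 Checking for Several Blocks

For a finite nonempty set $F$, let $A_F$ be the product of the automata $A_y$ for $y\in F$. A transition of $A_F$ consists of one transition of each factor, all on the same letter. By Lemma 9, $A_F$ accepts $\omega(S)$ exactly when $S\cap F=\emptyset$.

The next lemma says that the adversary can make a $p$-coloring ignore every factor with $y\ge p$.

**Lemma 10 (Product Lemma).** *For every $p$-coloring of the transitions of $A_F$, there are sets $H_y\subseteq[N_y]$ of size $R_y$, for $y\in F$ with $y\ge p$, with the following property. When each such factor is restricted to $A_y[H_y]$, the color of a transition depends only on its letter and on its components in the factors $y<p$.*

*Proof.* We treat the elements $y\ge p$ of $F$ in decreasing order. The invariant on reaching $y$ is that, under the restrictions made so far, the color depends only on the letter and on the components in the factors $z\le y$. This holds trivially at the start.

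Let $\theta$ be a transition of $A_y$ on a letter $\sigma$. Its *table* lists the resulting color for every choice of $\sigma$-transitions in the factors $z\in F$ with $z<y$. For each $\sigma$, the number of possible tables is at most $p^{t_1\cdots t_{y-1}}\le C_y$. Number them, and color $\theta$ by the number of its table.

Property $(\star)$ gives a set $H_y$ such that transitions of $A_y[H_y]$ on the same letter have the same table. After this restriction, the color no longer depends on the component in factor $y$. ∎

### 3.3 The Machines

*Proof of Theorem 1.* Let $w_1,w_2,\dots$ list $\Sigma^*$ in length-lexicographic order. Fix a standard enumeration of Turing machines, and let $W_e$ be the language accepted by the $e$th.

**The common phase.** Let $G$ be a fixed one-tape nondeterministic machine that acts as follows on input $w_n$.

1. It sets $S=\{2n-1\}$.
2. For each $e\le n$, it makes a nondeterministic choice. Either it adds $2e$ to $S$, or it simulates the $e$th machine on $w_n$ and continues only if that machine accepts.
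3. It replaces the tape contents by $\omega(S)$, places its head on $\vdash$, and enters a state *done* with no outgoing transitions.

Let $\Gamma$ be the tape alphabet of $G$. For $x=w_n$, define

$$S(x)=\{2n-1\}\cup\{2e: e\le n,\ x\notin W_e\}.$$

Some run of $G$ on $x$ reaches *done* with $S=S(x)$. Fix one, and call it $\rho(x)$.

**The second phase.** For each $e$, let

$$F_e=\{2e\}\cup\{2n-1: n<e,\ w_n\notin W_e\}.$$

Form $M_e$ by identifying *done* with the initial state of $A_{F_e}$. Each transition of $A_{F_e}$ becomes one transition of $M_e$, which reads the scanned letter, leaves it unchanged, and moves right. The accepting state of $M_e$ is that of $A_{F_e}$.

We claim that $M_e$ accepts $W_e$. If $x\in W_e$, then $S(x)\cap F_e=\emptyset$, so $\rho(x)$ extends to an accepting run. Suppose instead that $x=w_n\notin W_e$, and consider any run of $G$ that reaches *done*. If $n\ge e$, then $2e\in S\cap F_e$. If $n<e$, then $2n-1\in S\cap F_e$. In both cases the second phase rejects.

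For a recursively enumerable $L$, let $M_L=M_e$ for the least $e$ with $W_e=L$.

**The adversary.** Suppose that $\mathcal C$ is identifiable from these machines with $p$ colors, by a learner that also sees the tape and the head. For each $L\in\mathcal C$, with $M_L=M_e$, apply Lemma 10 to the coloring of $A_{F_e}$. Define the *signature* of $L$ to consist of:

- the colors of the transitions of $G$ in $M_e$;
- the set $F_e\cap\{1,\dots,p-1\}$;
- the function from Lemma 10 that gives the color in terms of the letter and the components with $y<p$.

Since $G$ and $A_1,\dots,A_{p-1}$ are fixed finite objects, there are only finitely many signatures.

For every string $x$ and every $y<p$ with $y\notin S(x)$, fix an accepting run $\pi_y(x)$ of $A_y$ on $\omega(S(x))$. These choices do not depend on any target language.

Now let $x\in L$, so that $S(x)\cap F_e=\emptyset$. The adversary uses $\rho(x)$ in the first phase. In the second phase it uses $\pi_y(x)$ in each factor $y<p$. In each factor $y\ge p$ it uses an accepting run of $A_y[H_y]$, which exists by Lemma 9.

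Along this accepting run, the tape contents and head positions depend only on $x$. The colors depend only on $x$ and the signature of $L$. So there is one annotation function for each signature, and Lemma 7 shows that $\mathcal C$ is list identifiable. The converse was shown in Section 2. ∎

## 4 The Lower Bound for Pushdown Automata

We now prove Theorem 2. A transition of a pushdown automaton is written $(q,\sigma,Z)\to(q',\gamma)$. It reads $\sigma\in\Sigma\cup\{\varepsilon\}$ and replaces the top stack symbol $Z$ by a string $\gamma$ of at most two symbols, written with the top on the left. The stack initially holds the symbol $\#$. A run accepts if it consumes the input and empties the stack.

The idea is to run $N$ copies of a deterministic automaton, and to let each copy cheat. At every step the machine pushes the set of copies that moved legally. At the end it forgets their states, and checks that some copy never cheated. While the annotator can see the states, it does not know which copies are honest. By the time it can tell, the states are gone.

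**Lemma 11 (Decoy Lemma).** *For every regular language $L$ and every $p$, there is a pushdown automaton accepting $L$, with accepting runs of length $2|x|+4$, that has the following property. For every $p$-coloring, there is a function $\tau\in\mathcal T_p$ such that each $x\in L$ has an accepting run with trace $\tau(x)$. Here $\mathcal T_p$ is a set of at most $p^{4k+6}$ functions that depends only on $p$ and $\Sigma$. The same automaton has this property for every $p'\le p$, with $\mathcal T_{p'}$ in place of $\mathcal T_p$.*

*Proof.* Let $(Q,\delta,q_0,Q_{\mathrm{acc}})$ be a deterministic finite automaton for $L$. Take $N$ from the Hales–Jewett theorem for the alphabet $Q\times Q$ and $p^{2k+3}$ colors. For $V,V'\in Q^N$ and $\sigma\in\Sigma$, define

$$
X(V)=\{j:V_j=q_0\},\qquad
Y(V,\sigma,V')=\{j:\delta(V_j,\sigma)=V'_j\},\qquad
Z(V)=\{j:V_j\in Q_{\mathrm{acc}}\}.
$$

The states are *start*, *turn*, the vectors in $Q^N$, and the indices in $[N]$. The stack symbols are $\#$ and the subsets of $[N]$. For all $V,V',\sigma$ and all $i\in U\subseteq[N]$, there are transitions

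$$
\begin{aligned}
\mathrm{open}(V)&:\ (\mathit{start},\varepsilon,\#)\to(V,\ \#\,X(V)),\\
\mathrm{step}(V,\sigma,V')&:\ (V,\sigma,\#)\to(V',\ \#\,Y(V,\sigma,V')),\\
\mathrm{close}(V)&:\ (V,\varepsilon,\#)\to(\mathit{turn},\ Z(V)),\\
\mathrm{pick}(i,U)&:\ (\mathit{turn},\varepsilon,U)\to(i,\varepsilon),\\
\mathrm{pop}(i,U)&:\ (i,\varepsilon,U)\to(i,\varepsilon).
\end{aligned}
$$

An accepting run on $x$ pushes $|x|+2$ sets and then removes them, so it has $2|x|+4$ steps. Some index $i$ lies in all these sets. Coordinate $i$ therefore follows an accepting run of the deterministic automaton, and $x\in L$. The runs constructed below show that every $x\in L$ is accepted.

**Finding the decoys.** Fix a $p$-coloring. View a word in $(Q\times Q)^N$ as a pair $(V^0,V^1)$ of vectors. Assign to it the tuple of colors of the $2k+3$ transitions

$$
\mathrm{open}(V^0),\qquad \mathrm{step}(V^\beta,\sigma,V^{1-\beta}),\qquad \mathrm{close}(V^\beta)\qquad(\beta\in\{0,1\},\ \sigma\in\Sigma).
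$$

Take a monochromatic line, with moving coordinates $I$ and fixed letters $(r^0_j,r^1_j)$ for $j\notin I$. Let $E_\beta(q)$ be the vector that equals $q$ on $I$ and $r^\beta_j$ at each $j\notin I$. The line consists of all the pairs $(E_0(q),E_1(q'))$. Consequently, the colors of

$$
\mathrm{open}(E_0(q)),\qquad \mathrm{step}(E_\beta(q),\sigma,E_{1-\beta}(q')),\qquad \mathrm{close}(E_\beta(q))\tag{2}
$$

do not depend on $q$ or $q'$.

**The runs.** Let $x\in L$ have length $n$, and let $q_0,\dots,q_n$ be its run in the deterministic automaton. The adversary visits the vectors $E_{t\bmod2}(q_t)$ for $t=0,\dots,n$. The sets pushed by the three kinds of transitions in (2) are then, respectively,

$$
I\cup\{j\notin I:r^0_j=q_0\},\qquad
I\cup\{j\notin I:\delta(r^\beta_j,\sigma)=r^{1-\beta}_j\},\qquad
I\cup\{j\notin I:r^\beta_j\in Q_{\mathrm{acc}}\}.\tag{3}
$$

All of them contain $i=\min I$, so the adversary picks this index and empties the stack.

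Define the *type* of a transition in (2) to be its kind together with $\beta$ and $\sigma$, where these apply. There are $2k+3$ types, and the sequence of types is determined by $x$. The type determines the color of the transition. By (3), it also determines the set that is pushed, and hence the transition that later removes that set.

The whole trace is thus determined by $x$ and by two colors for each type. Let $\mathcal T_p$ consist of the functions given by the $p^{4k+6}$ choices of these colors. The same $N$ works for any smaller palette, which gives the last assertion. ∎

*Proof of Theorem 2.* List the regular languages without repetition, and build the machine for the $i$th by Lemma 11 with palette size $i$. Fix $p$-colorings that make $\mathcal C$ identifiable. Every language with $i\ge p$ can be annotated by a function in $\mathcal T_p$. Give each of the at most $p-1$ remaining languages an annotation function of its own. Lemma 7 now gives a list of size $p^{4k+6}+p-1$. The converse was shown in Section 2. ∎

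**Remark 12 (Annotators with Bounded Memory).** Both lower bounds extend to an annotator that reads the run using $m$ memory states, where $m$ is common to all the machines. Each transition then induces a map from $[m]$ to $[m]\times[p]$, giving the new memory and the output. These maps form a palette of size $(mp)^m$, from which the learner can recover the annotator's output.

## 5 Traces for Nondeterministic Automata

We now prove Theorem 5. The coloring (1) has two properties that no choice of run can affect. Number the positions of a trace from 0, so that position $|u|$ is the state reached after a prefix $u$. For any automaton accepting $L$, any accepting run, and any prefix $u$ of its input:

- **(a)** If position $|u|$ is green, then $uv\in L$. If it is red, then $uv'\in L$.
- **(b)** If the input is $uv'$, then position $|u|$ is red. If the input is $uv$ and $uv'\notin L$, then it is green.

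We will choose $v$ and $v'$ so that only long prefixes distinguish them. Green after a short prefix then guarantees that red eventually appears after the same prefix. After a suitable long prefix, green appears and red never does.

*Proof of Theorem 5.* Write $\mathcal C=\{L_1,L_2,\dots\}$.

**The test strings.** The *column* of a string $v$ in $L$ is $\{u:uv\in L\}$. Call $L$ *$m$-deep* if it has two different columns that agree on all strings of length less than $m$. Every language other than $\emptyset$ and $\Sigma^*$ is $0$-deep.

For each $m$, only finitely many languages fail to be $m$-deep. Indeed, such a language has at most $2^{|\Sigma^{<m}|}$ different columns. By the Myhill–Nerode theorem, its reversal is accepted by a deterministic automaton with at most that many states.

For $L_j\ne\Sigma^*$, let $m_j$ be the largest $m\le j$ for which $L_j$ is $m$-deep. The languages are distinct, so for each $m$ only finitely many $j$ have $m_j\le m$. Choose test strings $v_j,v'_j$ and a string $u_j$ such that

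$$
u_jv_j\in L_j,\qquad u_jv'_j\notin L_j,\qquad\text{and}\qquad
uv_j\in L_j\iff uv'_j\in L_j\ \text{ whenever }|u|<m_j.\tag{4}
$$

**The learner.** For $L_i\neq\Sigma^*$, form a set $T_i$ by taking one string of $L_i\setminus L_j$ for each $j$ with $L_j\subsetneq L_i$ and $m_j\le|u_i|$. This set is finite. Call $i$ *plausible* at a given time if:

1. the strings seen so far lie in $L_i$ and include $T_i$;
2. some string with prefix $u_i$ has appeared with green at position $|u_i|$;
3. no string with prefix $u_i$ has appeared with red at position $|u_i|$.

The index of $\Sigma^*$, if there is one, is plausible as long as only white has appeared. The learner outputs the least plausible index, and guesses arbitrarily if there is none.

Let $K=L_z$ be the target.

**Case 1: $K=\Sigma^*$.** Only white appears, so $z$ is always the only plausible index.

**Case 2: $K\ne\Sigma^*$.** By (a) and (4), condition 3 always holds for $z$. By (b), condition 2 holds once $u_zv_z$ appears, and from then on $\Sigma^*$ is not plausible. Condition 1 holds once $T_z$ has appeared. So $z$ is plausible from some time on.

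Suppose that another index $i$, with $L_i\ne\Sigma^*$, is plausible infinitely often. Condition 1 gives $T_i\subseteq K\subsetneq L_i$, so $m_z>|u_i|$ by the choice of $T_i$. Condition 2 and (a) give $u_iv_z\in K$. By (4), $u_iv'_z\in K$ as well. This string eventually appears, and by (b) its trace is red at position $|u_i|$. Condition 3 then fails forever, a contradiction.

Each of the finitely many indices below $z$ is therefore plausible only finitely often, and the learner converges to $z$. ∎

## 6 Conclusion and Discussion

A bounded palette suffices for unambiguous machines, for machines with uniformly bounded branching, and for nondeterministic automata whose whole state is colored. For general nondeterministic pushdown automata and Turing machines, finite palettes are in the worst case exactly as powerful as finite lists of guesses.

These lower bounds concern particular, very redundant machines. They do not limit an annotator that may discard the run and color the input directly, for which the upper bound of Charikar et al. (2026a) still holds. They show that this freedom can be essential for a succinct trace.

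Several questions remain open. We do not know whether three colors can be reduced to two in Theorem 5. We do not know whether Theorem 2 holds with a fixed stack alphabet, or for derivation trees of context-free grammars with colored nonterminals. Finally, our adversary withholds most accepting runs, and it would be interesting to determine the palette needed when every run must eventually be shown.

## References

D. Angluin. Inductive inference of formal languages from positive data. *Information and Control*, 45, 1980.

D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 75, 1987.

M. Charikar, J. Kleinberg and C. Pabbaraju. Language identification with succinct machine-independent traces. *COLT*, 2026a. arXiv:2607.12443.

M. Charikar, J. Kleinberg and C. Pabbaraju. Globally consistent coloring schemes for language identification. arXiv:2607.11606, 2026b.

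M. Charikar, C. Pabbaraju and A. Tewari. A characterization of list language identification in the limit. arXiv:2511.04103, 2025.

P. Erdős and A. Hajnal. On chromatic number of infinite graphs. In *Theory of Graphs (Tihany, 1966)*, 1968.

E. M. Gold. Language identification in the limit. *Information and Control*, 10, 1967.

A. W. Hales and R. I. Jewett. Regularity and positional games. *Transactions of the AMS*, 106, 1963.

Y. Ishai, A. Sahai and D. Wagner. Private circuits: securing hardware against probing attacks. *CRYPTO*, 2003.

S. Jain and A. Sharma. Learning with the knowledge of an upper bound on program size. *Information and Computation*, 102, 1993.

O. Kupferman and M. Y. Vardi. Weak alternating automata are not that weak. *ACM Transactions on Computational Logic*, 2, 2001.

A. Mehrotra, A. Saberi, G. Velegkas and C. Yi. Non-uniform language identification in the limit. arXiv:2612.23785, 2026.

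M. Naor and L. Stockmeyer. What can be computed locally? *SIAM Journal on Computing*, 24, 1995.

H. Papazov and N. Flammarion. Learning algorithms in the limit. *COLT*, 2025.

B. Peng, A. Saberi and G. Velegkas. Language identification in the limit with computational trace. *ICLR*, 2026.

F. P. Ramsey. On a problem of formal logic. *Proceedings of the London Mathematical Society*, 30, 1930.

## Appendix A: Two Colors under Limited Nondeterminism

*Proof of Proposition 4.* Pushdown automata are in the form described in Section 4. In each of the three models, a machine with at most $B$ transitions mentions boundedly many states and symbols. Hence only finitely many languages over $\Sigma$ are accepted by such machines.

It is therefore enough for the learner to converge to a number $B$ such that $K$ is accepted by some machine with at most $B$ transitions. Among the finitely many languages of $\mathcal C$ with this property, it outputs an inclusion-minimal one that contains the data. Eventually the remaining candidates all contain $K$, and $K$ is the unique minimal one.

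Call the two colors *marked* and *unmarked*. The learner uses $B=0$ until it sees a mark.

**Case 1: The machines are unambiguous.** Call a transition of $M_L$ *useful* if it occurs in an accepting run. If there are none, mark nothing.

Otherwise, order $L$ length-lexicographically. Let $x^*$ be the least string such that the runs on the strings up to $x^*$ contain every useful transition. Mark one transition that is used on $x^*$ and on no earlier string.

The learner finds the least string seen so far whose trace has a mark. It lets $B$ be the total length of the traces of the distinct strings seen up to and including that one in this order. This converges to the total length of the runs on the strings of $K$ up to $x^*$. That total is at least the number of useful transitions, and the useful transitions alone accept $K$.

**Case 2: At most $D$ transitions leave each state.** The *depth* of a transition is the distance from the start state to its source in the state graph. Let $r$ be least such that the transitions of depth less than $r$ suffice to accept $L$. If $r=0$, mark nothing. Otherwise, mark all transitions of depth at least $r-1$.

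When $r\ge1$, minimality gives a string of $L$ all of whose accepting runs contain a mark. So the learner eventually sees a mark, say first at step $t$ of some run. The $t$th transition of a run has depth at most $t-1$, and hence $r\le t$. The learner can then fix $B=D+D^2+\dots+D^t$, which bounds the number of transitions of depth less than $r$. ∎
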